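# Near-Tight Conditional Lower Bounds for Proportional Welfare Maximization in Temporal Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast utilitarian welfare can be maximized exactly under a proportionality axiom in temporal voting. Teh (2026) gave fixed-parameter algorithms whose parameters include the number $\kappa$ of voter types and, for static preferences, the number $m$ of candidates. Two of these algorithms are doubly exponential, and we determine how far each can be improved.

For proportional justified representation (PJR), time $2^{O(\kappa2^\kappa)}$ suffices, up to polynomial factors. Unless $\mathrm{FPT}=\mathrm{W}[1]$, time $2^{2^{(1-\varepsilon)\kappa}}$ does not suffice for any $\varepsilon>0$, even to decide whether PJR costs any welfare. For static preferences, maximization is NP-hard with logarithmically many voters, and it obeys the same lower bound under the Satisfiability Hypothesis (SH). The stronger axioms EJR and EJR+ need only time $2^{O(\kappa^2\log\kappa)}$.

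With respect to $m$, under static preferences, the order of difficulty reverses. We solve the EJR and EJR+ problems in time $2^{O(m^2)}$ and show that SH excludes time $2^{m^{2-\varepsilon}}$, whereas PJR takes time $m^{O(m)}$.

## 1 Introduction

A platform that plans its featured content for a year makes many decisions, often on behalf of only a few audience segments. A committee that allocates a weekly slot may have many members but only a few options. In both cases, one would like the most popular schedule among those that treat every cohesive group fairly, and one would hope that a small dimension makes this schedule easy to find.

The *temporal voting* model formalizes this task. Voters submit an approval ballot for each of $\ell$ rounds, and one candidate is selected per round. Fairness is expressed by justified representation (JR) and its successive strengthenings PJR, EJR and EJR+.

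Teh (2026) showed that welfare maximization is NP-hard under each of these axioms, and identified tractable cases. For PJR, he gave an integer program with up to $q2^\kappa$ variables, where $\kappa$ counts voter types and $q$ counts distinct round profiles. For EJR with static preferences and $m$ candidates, he gave an algorithm that solves up to $(2^m)!$ integer programs.

These results leave two questions. (1) Are the doubly exponential running times necessary? (2) Does a stronger axiom make optimization harder?

### 1.1 Our Contributions

The table lists our bounds, omitting polynomial factors. All of them concern exact, deterministic algorithms.

| Axiom | Preferences | Algorithm | Excluded for every $\varepsilon>0$ | Assumption |
|---|---|---|---|---|
| PJR | arbitrary | $2^{O(\kappa2^\kappa)}$ | $2^{2^{(1-\varepsilon)\kappa}}$ | $\mathrm{FPT}\ne\mathrm W[1]$ |
| PJR | static | $2^{O(\kappa2^\kappa)}$ | $2^{2^{(1-\varepsilon)\kappa}}$ | SH |
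| EJR, EJR+ | arbitrary | $2^{O(\kappa^2\log\kappa)}$ | none claimed | |
| EJR, EJR+ | static | $2^{O(m^2)}$ | $2^{m^{2-\varepsilon}}$ | SH |

In Section 3, we study voter types. Our main result (Theorem 3.5) is that, unless $\mathrm{FPT}=\mathrm W[1]$, PJR requires doubly exponential time, and even the constant in the top exponent cannot be lowered. Since JR takes time $2^{O(\kappa)}$ (Teh 2026, Thm. 5.4), PJR is then much harder than both the weaker axiom and the stronger ones. For static preferences, we prove NP-hardness with $O(\log\ell)$ voters (Theorem 3.6).

In Section 4, we study the number of candidates under static preferences. Here the double exponential can be removed, but under SH the exponent for EJR must remain almost quadratic (Theorem 4.2). Teh's program for PJR (his Thm. 5.2) has only $m$ variables and can be solved in time $m^{O(m)}$. So the answer to the second question depends on the parameter.

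### 1.2 Related Work

**Temporal voting.** Temporal JR and PJR are due to Bulteau et al. (2021), EJR to Chandak et al. (2024), and EJR+ to Phillips et al. (2025). Elkind et al. (2025) showed that welfare maximization under EJR is FPT in the number of voters. The closest work is Teh (2026), whose problems and parameters we adopt. His algorithms for voter types use a second parameter: the largest demand for EJR, and $q$ for PJR. We remove both. We know of no earlier superexponential lower bound for these problems.

**Proportionality in multiwinner voting.** Maximizing welfare under JR is NP-hard (Bredereck et al. 2019) and hard to approximate (Elkind et al. 2024). Static temporal elections coincide with approval-based apportionment (Brill et al. 2024). For many bribery problems, Knop et al. (2020) replaced doubly exponential algorithms by singly exponential ones using $n$-fold integer programming. That method works for EJR, and our lower bounds show that it cannot work for PJR.

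**Running-time lower bounds.** Doubly exponential bounds were traditionally obtained by reducing 3-SAT to instances with a logarithmic parameter (Cygan et al. 2016). Following the reported refutations of the Exponential Time Hypothesis, the MIT Hardness Group (2026) advocates SH as a basis for such arguments. Molter (2026) derives lower bounds from $\mathrm{FPT}\neq\mathrm W[1]$ by encoding cliques in few bits, and Theorem 3.5 follows this general strategy.

We also use permutation networks (Beneš 1964), superimposed codes (Kautz and Singleton 1964), and the encoding of vertices by integers with distinct sums (cf. Jansen et al. 2013). Lemma 3.2 is inspired by parametric cut problems with exponentially many breakpoints (Carstensen 1983).

## 2 Preliminaries

Logarithms are binary, and $[k]=\{1,\dots,k\}$. A *temporal election* $E$ has a set $P$ of $m$ candidates, a set $N$ of $n$ voters, and $\ell$ rounds. In round $r$, voter $i$ approves a set $s_{i,r}\subseteq P$. The input lists all these sets, so its length is at least $n\ell$.

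The election is *complete* if no $s_{i,r}$ is empty, and *static* if $s_{i,r}$ does not depend on $r$. It has $\kappa$ *voter types* if $N$ is partitioned into $\kappa$ classes, each consisting of voters whose ballots coincide in every round.

An *outcome* is a sequence $\mathbf o\in P^\ell$. For $S\subseteq N$, let $\mathrm{sat}_S(\mathbf o)$ count the rounds in which some member of $S$ approves the selected candidate. The *welfare* of $\mathbf o$ is $\sum_{i\in N}\mathrm{sat}_i(\mathbf o)$.

### 2.1 Proportional Representation Axioms

A nonempty group $S$ *agrees* in round $r$ if $\bigcap_{i\in S}s_{i,r}\neq\varnothing$. If it agrees in exactly $\gamma$ rounds, its *demand* is $d(S)=\lfloor\gamma|S|/n\rfloor$. An outcome $\mathbf o$ provides

- **JR** if $\mathrm{sat}_S(\mathbf o)\ge\min\{1,d(S)\}$ for every $S$;
- **PJR** if $\mathrm{sat}_S(\mathbf o)\ge d(S)$ for every $S$;
- **EJR** if $\max_{i\in S}\mathrm{sat}_i(\mathbf o)\ge d(S)$ for every $S$.

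Let $d^+(S)$ be the largest value of $\lfloor\sigma\tau/n\rfloor$ such that, in each of some $\tau$ rounds, $\sigma$ members of $S$ approve a common candidate. An outcome provides **EJR+** if, whenever $\max_{i\in S}\mathrm{sat}_i(\mathbf o)<d^+(S)$, we have $o_r\in\bigcap_{i\in S}s_{i,r}$ in every round $r$ in which $S$ agrees. On static elections, EJR and EJR+ are equivalent (Teh 2026, Lemma 4.2).

### 2.2 Problems and Complexity Assumptions

For an axiom $\Phi$, the problem $\Phi$-MaxUTIL asks for an outcome of maximum welfare among those providing $\Phi$. The decision problem $\Phi$-UTIL asks whether this welfare reaches a given threshold $B$. We say that $\Phi$ is *free* in $E$ if some outcome of maximum unconstrained welfare provides $\Phi$, that is, if the price of $\Phi$ in $E$ is $1$. The notation $O^*$ hides factors polynomial in the input length.

We use two assumptions.

- $\mathrm{FPT}\ne\mathrm W[1]$: there is no computable $f$ such that $k$-Clique on $\nu$ vertices can be solved in time $f(k)\nu^{O(1)}$.
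- The *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990): there is no $\varepsilon>0$ such that 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\varepsilon})}$. For this formulation, see MIT Hardness Group (2026, Lemma 2.1).

In Clique instances, we assume that $2\le k\le\nu$ and that the graph has an edge.

## 3 Fixed Voter Types

We first give the upper bounds against which the lower bounds should be measured.

**Proposition 3.1.** *On elections with $\kappa$ voter types, PJR-MaxUTIL is solvable in time $O^*(2^{O(\kappa2^\kappa)})$. EJR-MaxUTIL and EJR+-MaxUTIL are solvable in time $O^*(2^{O(\kappa^2\log\kappa)})$.*

The difference arises because EJR depends on $\kappa$ individual satisfactions, whereas PJR depends on $2^\kappa$ group satisfactions.

### 3.1 Changing Preferences

We pass through an intermediate problem. A *quota system* consists of

- a set of *items*;
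- a nonempty list of *slots*, each with a nonempty *menu* of items;
- a set of *quotas* $(X,\beta)$, where $X$ contains one to three items and $\beta\ge0$ is an integer.

An *assignment* picks for each slot an item from its menu, and $\mathrm{cnt}(v)$ is the number of slots that pick $v$. The system is *feasible* if some assignment has $\sum_{v\in X}\mathrm{cnt}(v)\le\beta$ for every quota. Its *order* is the number of items plus the number of quotas. Slots do not count towards the order.

The first step stores an arbitrary table with $2^b$ entries using only $2b+1$ items. For $\xi\in\{\pm1\}^b$, define
$$u_j(\xi)=\sum_{i=1}^j4^i\xi_i,\qquad \varphi(\xi)=\sum_{j=1}^b16^j\,\xi_j\,u_j(\xi).$$

**Lemma 3.2.** *Given $F\subseteq\{\pm1\}^b$, one can construct in time $2^{O(b)}$ a list of slots over the items $([b]\times\{\pm1\})\cup\{*\}$ with the following property. For every $\xi\in\{\pm1\}^b$, an assignment with*
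$$\mathrm{cnt}(*)\le2^b\varphi(\xi)\quad\text{and}\quad\mathrm{cnt}(j,\eta)\le2^b16^j\bigl(4^{b+1}-\eta\,u_b(\xi)\bigr)\ \text{ for all }(j,\eta)\tag{1}$$
*exists if and only if $\xi\notin F$.*

All bounds in (1) arise from three numbers by repeated doubling. They can therefore be enforced with nearly linearly many quotas, which is what yields the optimal constant in the top exponent.

**Lemma 3.3.** *$k$-Clique on $\nu$ vertices reduces in polynomial time to the feasibility of a quota system of order $O(k^2b\log^3b)$, where $b=2\lceil\log\nu\rceil$.*

Next, we represent each quota by a group of voters.

**Lemma 3.4.** *Given a quota system of order $D\ge4$, one can construct in polynomial time a complete election in which PJR is free if and only if the system is feasible. The election has $\log D+O(\log\log D)$ voter types, $n=O(\log D)$ voters, and $\ell\ge n$ rounds.*

Combining the two reductions gives our main result.

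**Theorem 3.5.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm decides in time $O^*(2^{2^{(1-\varepsilon)\kappa}})$ whether PJR is free, even on complete elections with $\ell\ge n$. The same bound therefore holds for PJR-UTIL and PJR-MaxUTIL.*

### 3.2 Static Preferences

Lemma 3.4 tunes each group's demand through the number of rounds in which the group agrees. Under static preferences, the demand of an agreeing group depends only on its size. A different construction shows that the difficulty persists.

**Theorem 3.6.** *3-SAT with $M$ clauses reduces in polynomial time to PJR-UTIL on complete static elections with $\kappa\le\log M+O(\log\log M)$, $n=O(\log\ell)$ and $\ell\ge n$. Hence this restriction is NP-hard, and under SH it has no $O^*(2^{2^{(1-\varepsilon)\kappa}})$-time algorithm for any $\varepsilon\in(0,1)$.*

Thus, under SH, the integer program of Teh (2026, Prop. 5.6) is essentially optimal already for $q=1$.

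**Remark 3.7.** Replacing each candidate by $\ell$ copies turns a static election into a multiwinner election with committee size $\ell$, and preserves welfare and PJR. So multiwinner welfare maximization under PJR is also NP-hard with logarithmically many voters.

## 4 Fixed $m$ under Static Preferences

The EJR algorithm of Teh (2026, Thm. 5.3) tries every ordering of the distinct ballots by satisfaction. Satisfactions are linear forms in $m$ variables, so few of these orderings can occur.

**Proposition 4.1.** *On static elections, EJR-MaxUTIL and EJR+-MaxUTIL are solvable in time $O^*(2^{O(m^2)})$.*

Under SH, the power of $m$ cannot be reduced.

**Theorem 4.2.** *Let $\Phi$ be EJR or EJR+. Then $k$-Clique on $\nu$ vertices reduces in polynomial time to $\Phi$-UTIL on complete static elections with $\ell=n$ and $m=2k+O(\log\nu)$. Consequently, this restriction has*

1. *no $O^*(2^{O(m)})$-time algorithm, unless $\mathrm{FPT}=\mathrm W[1]$;*
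2. *no $O^*(2^{m^{2-\varepsilon}})$-time algorithm for any $\varepsilon\in(0,1)$, unless SH fails.*

In the reduction, the number of rounds given to a candidate names a vertex. The EJR constraints on the supporters of one further candidate then check all adjacencies.

## 5 Conclusion

We have bounded how far two doubly exponential algorithms can be improved. With $\kappa$ voter types, the optimal exponent for PJR is $2^{(1\pm o(1))\kappa}$, unless $\mathrm{FPT}=\mathrm W[1]$. With $m$ candidates and static preferences, the optimal exponent for EJR and EJR+ is $m^{2\pm o(1)}$, unless SH fails.

We have not determined the optimal dependence on $\kappa$ for EJR and EJR+. Our reductions also rely on exact welfare thresholds, so they leave open whether nearly optimal PJR outcomes can be found in singly exponential time.

# Appendix

## A Auxiliary Constructions

An *address* is a subset of $[h]$. The *distance* between two addresses is the size of their symmetric difference. A *route* is a sequence of $2h$ addresses in which consecutive addresses have distance at most $1$.

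We use the following form of the rearrangeability theorem (Beneš 1964; Waksman 1968). For any permutation $\pi$ of the addresses, one can compute in time $2^{O(h)}$ a route from each $x$ to $\pi(x)$, such that for each $t$ the $t$-th addresses of these routes are distinct.

**Lemma A.1.** *Suppose the vertices of a loopless multigraph of maximum degree at most $6$ have distinct addresses. In time $2^{O(h)}$, one can give every edge a route between its endpoints, so that each address occurs at most $22h$ times in total.*

*Proof.* Greedily split the edges into $11$ matchings. For each matching, route the permutation that swaps matched addresses, and keep one route per edge. Each matching uses an address at most $2h$ times. ∎

Given objects with addresses, call a set $X$ of objects *local* if $1\le|X|\le3$ and its addresses have pairwise distance at most $1$.

**Lemma A.2.** *Suppose each address is held by $O(h)$ objects. In time $2^{O(h)}$, one can construct a set $K$ of size $h+O(\log h)$, with $|K|\ge64$, and a nonempty proper subset $L_v\subset K$ for each object $v$, with the following property. For every local $X$ and every object $w$,*
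$$L_w\subseteq L_X:=\bigcup_{v\in X}L_v\iff w\in X.$$

*Proof.* Greedily color the objects with $O(h^3)$ colors, so that distinct objects at distance at most $2$ get different colors. The *label* of an object consists of its color and the cardinality of its address. Choose a positive integer $\lambda=O(\log h)$ such that there are at most $2^\lambda$ labels.

Give each label a word in $[64]^\lambda$, so that any two words coincide in fewer than $\lambda/3$ positions. This can be done greedily, because each chosen word excludes at most $2^\lambda64^{2\lambda/3}=32^\lambda$ of the $64^\lambda$ words.

Let $K$ be the disjoint union of $[h]$ and $[\lambda]\times[64]$. Let $L_v$ consist of the address of $v$ and the $\lambda$ position–letter pairs of its word.

Suppose $L_w\subseteq L_X$. The word of $w$ coincides with that of some $v\in X$ in at least $\lambda/3$ positions, so $v$ and $w$ have the same label. The hypercube has no triangles, so $X$ has at most two distinct addresses. Their union is the address of $v$ plus at most one element. The address of $w$ lies in this union and has the same cardinality as that of $v$, so their distance is at most $2$. As the colors are equal, $w=v$. The converse is immediate. ∎

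A *ballast of size $c$* is a set of $c$ voters split into types of sizes $1,2,4,\dots,2^{t-1}$ and possibly one remainder type, where $t$ is maximal with $2^t-1\le c$. It has $O(\log c)$ types, and every integer in $[0,c]$ is the size of a union of types. For $c\ge2$, each type has fewer than $c$ voters. Whenever we take voters from a ballast, we take a union of types.

Finally, we use Hall's theorem with capacities. Slots can be assigned within given nonnegative integer capacities if and only if, for every set $Y$ of items, the number of slots whose menu lies in $Y$ is at most the total capacity of $Y$.

## B Omitted Proofs in Section 3

### B.1 Proof of Proposition 3.1

Let $T$ be the set of types. For nonempty $U\subseteq T$, let $S_U$ be the set of all voters with a type in $U$. Enlarging a group to the union of the types it meets preserves its approval unions and intersections, and does not decrease $d$ or $d^+$. So only the groups $S_U$ matter.

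The *pattern* of a candidate in a round is the set of types approving it. View each round as a slot whose menu consists of its patterns.

**PJR.** For $X\subseteq T$, let $y_X$ count the rounds that select pattern $X$. A nonnegative integer vector $y$ with sum $\ell$ comes from an outcome exactly when it satisfies the $2^{2^\kappa}$ Hall inequalities. In that case, a maximum flow recovers the outcome.

PJR states that $\sum_{X:X\cap U\ne\varnothing}y_X\ge d(S_U)$ for every $U$, and welfare is linear in $y$. An integer program with $t$ variables and length $L$ is solvable in time $t^{O(t)}L^{O(1)}$ (Kannan 1987). Here $t=2^\kappa$, which gives the bound.

**EJR and EJR+.** Put $e_U=d(S_U)$ for EJR and $e_U=d^+(S_U)$ for EJR+. The latter is computed by sorting the rounds by the largest approval count within $S_U$.

Enumerate the at most $2^{\kappa^2}$ vectors $(b_\theta)_{\theta\in T}$ with entries in $\{0\}\cup\{e_U\}_U$. Call $U$ *unmet* if $\max_{\theta\in U}b_\theta<e_U$.

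- For EJR, discard the vector if some $U$ is unmet.
- For EJR+, for each unmet $U$ and each round in which $S_U$ agrees, delete from that round all patterns not containing $U$.

Then maximize welfare subject to $\mathrm{sat}_\theta\ge b_\theta$ for all $\theta$. Every solution provides the axiom. Conversely, an outcome providing the axiom is a solution for the vector obtained by rounding its satisfactions down to permitted entries.

Each maximization is an $n$-fold integer program. It has one block per round, with a bounded variable for each pattern and $\kappa$ slack variables. There is one equation per block, there are $\kappa$ linking equations, and all constraint coefficients lie in $\{0,\pm1\}$. Such programs are solvable in time $2^{O(\kappa^2\log\kappa)}$ times a polynomial in their length (Eisenbrand et al. 2018). ∎

### B.2 Proof of Lemma 3.2

Create the following slots, where $i$ and $j$ range over $[b]$.

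- For each $(j,\eta)$, create $2^b16^j\bigl(4^{b+1}-\sum_{i>j}4^i\bigr)$ slots with menu $\{(j,\eta),*\}$.
- For each $(j,\eta)$ and each $i>j$, create $2^b16^j\cdot2\cdot4^i$ slots with menu $\{(j,\eta),(i,-\eta),*\}$.
- For each $\xi'\in F$, create one slot with menu $A(\xi')\cup\{*\}$, where $A(\xi')=\{(j,\xi'_j):j\in[b]\}$.

Fix $\xi$, and omit it from $u_j$ and $\varphi$. We have
$$\tfrac23\,4^j\le\xi_ju_j\le\tfrac43\,4^j,$$
so all capacities in (1) are positive.

Every menu contains $*$, so Hall's condition concerns only the sets $A\cup\{*\}$ with $A\subseteq[b]\times\{\pm1\}$. After subtracting the capacities of the items in $A$, it reads
$$2^b\Psi(A)+|\{\xi'\in F:A(\xi')\subseteq A\}|\le2^b\varphi,\tag{2}$$
where
$$\Psi(A)=\sum_{(j,\eta)\in A}16^jg_A(j,\eta),\qquad g_A(j,\eta)=\eta u_b+\sum_{i>j}4^i\bigl(2\cdot\mathbf 1[(i,-\eta)\in A]-1\bigr).$$

Call $j$ the *level* of $(j,\eta)$. If $A$ and $A(\xi)$ coincide at level $i$, the $i$-th summand in $g_A(j,\eta)$ equals $-\eta4^i\xi_i$. So if they coincide at all levels above $j$, then $g_A(j,\eta)=\eta u_j$. In particular, $\Psi(A(\xi))=\varphi$. Hence (2) holds for $A=A(\xi)$ exactly when $\xi\notin F$.

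Now let $A\ne A(\xi)$, and let $t$ be the highest level at which the two sets differ. We compare their contributions to $\Psi$.

- Levels above $t$ contribute equally.
- At level $t$, the set $A(\xi)$ contributes $16^t\xi_tu_t\ge\frac23\,64^t$. The set $A$ contributes $0$ or $-16^t\xi_tu_t$.
- Below level $t$, the set $A(\xi)$ contributes a nonnegative amount. For $j<t$, we have $|g_A(j,\eta)|\le|u_t|+\sum_{i\le t}4^i\le\frac83\,4^t$. So $A$ contributes at most $2\cdot\frac{16^t}{15}\cdot\frac83\,4^t=\frac{16}{45}\,64^t$.

Therefore $\Psi(A)\le\varphi-\frac{14}{45}64^t\le\varphi-1$. Since $|F|\le2^b$, inequality (2) holds for $A$. ∎

### B.3 Proof of Lemma 3.3

**Variables.** A *variable* with range $\{0,\dots,R\}$ consists of two new items $y,\bar y$ and $R$ slots with menu $\{y,\bar y\}$. Its value is $\mathrm{cnt}(y)$, and the negative of its value is $\mathrm{cnt}(\bar y)-R$.

Consequently, any satisfiable inequality in at most three distinct variables, with coefficients $\pm1$ and an integer constant, is a quota. So is $\mathrm{cnt}(v)\le y$ for any other item $v$.

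With $O(1)$ quotas we can thus express $y\le1$, a copy $y=y'$, or a sum $y=y'+y''$. We can also express a NAND gate on $0/1$ variables:
$$y+y'\ge1,\qquad y+y''\ge1,\qquad y+y'+y''\le2.$$
Repeated arguments are handled by copying.

**Computing the capacities.** For a sign string $\xi$, put $u=\sum_i4^i\xi_i$ and $\psi=\sum_j16^j\xi_j$. Suppose $\xi$ is the concatenation of $\xi'$ and $\xi''$, and $\xi'$ has length $a$. Marking the quantities of the two parts by primes,
$$u=u'+4^au'',\qquad\psi=\psi'+16^a\psi'',\qquad\varphi=\varphi'+64^a\varphi''+16^au'\psi''.$$
For strings of length $t$, these numbers have $O(t)$ bits. Such numbers can be multiplied by efficiently constructible circuits of size $O(t\log t\log\log t)$ (Schönhage and Strassen 1971). Recursive halving therefore gives a NAND circuit of size $O(b\log^3b)$ that maps $\xi\in\{\pm1\}^b$ to the binary digits of
$$2^b\varphi(\xi),\qquad2^b\bigl(4^{b+1}-u_b(\xi)\bigr),\qquad2^b\bigl(4^{b+1}+u_b(\xi)\bigr).$$

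Horner's rule turns these digits into three integer variables using $O(b)$ sums. Doubling each of the last two variables $4b$ times produces all remaining capacities in (1). A range $R=2^{O(b)}$ suffices throughout.

So $O(b\log^3b)$ items and quotas enforce (1), where $\xi$ is given by $b$ variables with values in $\{0,1\}$.

**The reduction.** Give the vertices distinct names in $\{\pm1\}^{b/2}$. Let $F$ contain every string that is not the concatenation of the names of two adjacent vertices.

Create $k$ blocks of $b/2$ binary variables. For each pair of blocks, add a separate copy of the slots of Lemma 3.2, and enforce (1) for the concatenation of the two blocks. The system is feasible exactly when the blocks can name $k$ pairwise adjacent vertices. It has order $O(k^2b\log^3b)$ and $k^22^{O(b)}=\nu^{O(1)}$ slots. ∎

### B.4 Proof of Lemma 3.4

**Making the quotas local.** Let $h=\lceil\log D\rceil$, and give all items and quotas distinct addresses. For each item $v$, list the quotas $Q_1,\dots,Q_t$ containing it, and create the edges $vQ_1,Q_1Q_2,\dots,Q_{t-1}Q_t$. The resulting multigraph has maximum degree at most $6$. By Lemma A.1, we obtain for each $v$ a walk from its address through those of $Q_1,\dots,Q_t$.

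At every step of this walk, create a variable ranging from $0$ to the original number of slots, and give both of its items the address just reached. Call these variables $y_1,y_2,\dots$, and add the quotas $\mathrm{cnt}(v)\le y_1$, $y_1\le y_2$, and so on. In $Q_i$, replace $v$ by the variable created at the end of the route to $Q_i$.

A feasible assignment of the old system extends to the new one by setting each $y_j=\mathrm{cnt}(v)$. Conversely, the new quotas imply the old ones. Every quota is now local, and every address holds $O(h)$ items.

Let $C$ be the new number of slots. We may assume that every $\beta\le C$, and that distinct quotas have distinct sets $X$. Apply Lemma A.2 to the items, and put $c=|K|$.

**Voters.** There are $n=5c$ voters:

- the elements of $K$, each forming its own type;
- two ballasts $H_1,H_2$ of size $c$;
- a set $Z$ of $2c$ voters, in types of sizes $c-1$, $c-1$ and $2$.

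There are $c+O(\log c)=\log D+O(\log\log D)$ types, each with fewer than $c$ voters.

For an item $v$, let $I_v$ consist of $L_v$ and $c-|L_v|$ voters of $H_1$. For a quota $(X,\beta)$, let $U_X$ consist of $K\setminus L_X$ and $|L_X|$ voters of $H_2$.

All these groups have size $c$. They are pairwise distinct: each $I_v$ meets $H_1$ and no $U_X$ does, while Lemma A.2 recovers $v$ from $L_v$ and $X$ from $L_X$. The same lemma gives
$$I_v\cap U_X=\varnothing\iff v\in X.\tag{3}$$

**Rounds.** Put $a=2cC$. There are $\ell=5a+6C\ge n$ rounds, of three kinds.

- Each slot gives a *choice round*. In it, for each item $v$ on the menu, $I_v$ approves a candidate $p_v$.
- In $a$ *common rounds*, all voters approve a candidate $z$.
- In $4a+5C$ *claim rounds*, $Z$ approves $z$. For each quota $(X,\beta)$, the group $U_X$ approves a candidate $p_X$ in the first $4a+5(C-\beta)$ of these rounds.

In addition, each type approves a private candidate in every round, so the election is complete. There are no other approvals.

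An outcome has maximum welfare exactly when it selects $z$ in all common and claim rounds, and some $p_v$ with $v$ on the menu in each choice round. These outcomes thus correspond to assignments. Fix one of them.

**The groups $U_X$.** The group $U_X$ agrees only in the common rounds and in the rounds where it approves $p_X$. There are $5(a+C-\beta)$ such rounds, and $|U_X|=n/5$, so its demand is $a+C-\beta$. By (3), its satisfaction is $a+C-\sum_{v\in X}\mathrm{cnt}(v)$. Its PJR constraint is therefore exactly the quota $(X,\beta)$.

**All other groups.** Every group $S$ has satisfaction at least $a$.

- If $|S|\le c-1$, its demand is at most $(a+\frac65C)(1-\frac1c)\le a+\frac65C-2C\le a$.
- If $S=I_v$, it agrees in at most $a+C$ rounds, so its demand is at most $(a+C)/5\le a$.
- Any remaining $S$ has at least $c$ members and lies in no $I_v$, no $U_X$ and no type. It agrees only in common rounds and, if $S\subseteq Z$, in claim rounds. It is satisfied in all of these.

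So the outcome provides PJR exactly when the assignment meets all quotas. ∎

### B.5 Proof of Theorem 3.5

Put $D_0=k^2\log\nu$ and $\delta=\varepsilon/2$. Lemmas 3.3 and 3.4 reduce $k$-Clique in polynomial time to deciding whether PJR is free, with $\kappa\le\log D_0+O(\log\log D_0)$. Hence
$$2^{(1-\varepsilon)\kappa}\le D_0^{1-\delta}+O(1)\le k^2(\log\nu)^{1-\delta}+O(1)\le\log\nu+k^{2/\delta}+O(1).$$
For the last step, distinguish whether or not $(\log\nu)^\delta\ge k^2$. The assumed algorithm would thus solve $k$-Clique in time $2^{k^{2/\delta}}\nu^{O(1)}$.

Finally, deciding whether PJR is free is the special case of PJR-UTIL in which $B$ is the unconstrained optimum. That optimum can be computed round by round. ∎

### B.6 Proof of Theorem 3.6

**The graph.** By the usual copying of variables, we may assume that each variable occurs at most three times in a formula with $O(M)$ clauses. Create a vertex for each literal occurrence, and join two occurrences if they share a clause or are complementary.

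This gives an equivalent Independent Set instance $(G_0,k_0)$ with $O(M)$ vertices and maximum degree at most $4$. After deleting isolated vertices, adjusting $k_0$, and handling trivial instances directly, we may assume that no vertex is isolated and $1\le k_0\le|V(G_0)|$.

Let $h=\lceil\log|V(G_0)|\rceil$, and give the vertices distinct addresses. Replace every edge by a path with $2h-2$ new inner vertices, whose addresses follow its route from Lemma A.1. Call the new graph $G$.

Subdividing an edge twice raises the independence number by one. So the formula is satisfiable exactly when $G$ has an independent set of size $k=k_0+(h-1)|E(G_0)|$.

Let $\mu$ be the size of a maximum matching of $G$, and put $g=k+\mu=O(M\log M)$. Every edge of $G$ is a local set. Apply Lemma A.2 to the vertices. Then add unused elements to $K$ until $c=|K|$ is even and
$$f:=\binom c{c/2}\ge7cg.$$
Since $f\ge2^c/(c+1)$, we have $c\le\log M+O(\log\log M)$. In particular, $f$ is polynomial in $M$.

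**Voters.** There are $n=28c$ voters, in $c+O(\log c)$ types:

- the elements of $K$;
- four ballasts $H_1,\dots,H_4$ of size $c/2$;
- six *tags* $Y_1,\dots,Y_6$, each a type of $2c$ voters;
- a type $Z$ of $13c$ voters.

**Candidates.** A candidate $z$ is approved by $Z$. All other candidates are called *ordinary* and have the form $\langle J,Q\rangle$, where $J\subseteq[6]$, $|J|=3$ and $Q\subseteq K$.

The candidate $\langle J,Q\rangle$ is approved by the tags indexed by $J$, by $Q$, and by $c-|Q|$ ballast voters. These come from $H_1\cup H_2$ if $1\in J$, and from $H_3\cup H_4$ otherwise. So every ordinary candidate has exactly $7c$ supporters. We include

- a *vertex candidate* $\langle\{1,2,3\},L_v\rangle$ for each vertex $v$;
- an *edge candidate* $\langle\{4,5,6\},K\setminus(L_u\cup L_v)\rangle$ for each edge $uv$;
- a *filler* $\langle J,Q\rangle$ for each of the other $18$ triples $J$ and each $Q$ of size $c/2$.

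Fix an element of $K$. A filler uses all of $H_1$ or $H_3$ if $Q$ contains this element, and all of $H_2$ or $H_4$ otherwise. Each tag belongs to $9$ of the $18$ triples. Hence every voter in $K$ or in a ballast approves at least a quarter of the $18f$ fillers.

Call two ordinary candidates *opponents* if they have no common supporter. This happens exactly when their triples are complementary and their sets $Q$ are disjoint. Thus each filler has exactly one opponent, which is a filler. By Lemma A.2, a vertex candidate and an edge candidate are opponents exactly when the vertex lies on the edge. There are no other opponents, and every ordinary candidate has at least one.

**Rounds and threshold.** Set
$$d=18f+g-1,\qquad\ell=4d,\qquad B=7c(d+1)+13c(3d-1).$$
The election is complete, and it has $\ell\ge n$ and $n=O(\log\ell)$. An agreeing group $S$ has demand $\lfloor d|S|/(7c)\rfloor$. An outcome reaches $B$ exactly when at most $d+1$ rounds select ordinary candidates.

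**From an outcome to an independent set.** Suppose an outcome provides PJR and reaches $B$. The supporters of any ordinary candidate have demand $d\ge1$, so some ordinary candidate is selected. The supporters of one of its opponents need $d$ further ordinary rounds. Hence there are exactly $d+1$ ordinary rounds.

It follows that, for each ordinary candidate, at most one round selects an opponent of it. In particular, no ordinary candidate is selected twice, the selected vertices are independent, and the selected edges form a matching. At least $d+1-18f-\mu=k$ vertices are therefore selected.

**From an independent set to an outcome.** Select once each the vertices of an independent set of size $k$, the edges of a maximum matching, and all fillers. This takes $d+1$ rounds. Select $z$ in the other $3d-1$ rounds. The welfare is $B$, and subsets of $Z$ demand at most $13d/7\le3d-1$.

Any other agreeing group $S$ consists of supporters of some ordinary candidate $\langle J,Q\rangle$. Write $|S|=7c(1-x)$. Say that a candidate *misses* $S$ if no member of $S$ approves it. It suffices to show that at most $1+dx$ selected ordinary candidates miss $S$.

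If $x=0$, only opponents of $\langle J,Q\rangle$ miss $S$, and at most one of them is selected.

If $x>0$, then $x\ge1/(7c)$, so the number of selected vertex and edge candidates is $g\le fx$. Since $d\ge18f$, it suffices to show that at most $1+17fx$ fillers miss $S$. When $S$ meets at most two tags, the following bounds give this.

| Tags met by $S$ | Lower bound on $x$ | Upper bound on fillers missing $S$ |
|---|---|---|
| $0$ | $6/7$ | $13.5f$ |
| $1$ | $4/7$ | $9f$ |
| $2$ | $2/7$ | $4f$ |

The last row uses that only four triples avoid two given tags.

Suppose $S$ meets three tags. A filler missing $S$ has the triple $[6]\setminus J$, so we may assume that $\langle J,Q\rangle$ is itself a filler. Put $j=|Q\setminus S|\le7cx$. At most $\binom{c/2+j}{c/2}$ fillers miss $S$. This quantity is convex in $j$, equals $1$ at $j=0$, and equals $f$ at $j=c/2$. It is therefore at most $1+2fj/c\le1+14fx$. So the outcome provides PJR.

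**The lower bound.** We have $2^\kappa\le M^{1+o(1)}$. An algorithm as in the statement would thus solve 3-SAT in time $2^{M^{1-\varepsilon+o(1)}}$, contradicting SH. ∎

## C Omitted Proofs in Section 4

By the equivalence of EJR and EJR+ on static elections, we consider only EJR.

### C.1 Proof of Proposition 4.1

Let $x_p$ count the rounds that select $p$, and write $x(A)=\sum_{p\in A}x_p$. As in Teh's algorithm, fix an ordering $A_1,\dots,A_\rho$ of the distinct ballots. Let $n_{p,j}$ count the voters who approve $p$ and whose ballot is among $A_1,\dots,A_j$. Consider the constraints
$$x(A_j)\ge\lfloor\ell\,n_{p,j}/n\rfloor\qquad\text{for all }j\text{ and all }p\in A_j.\tag{4}$$

They imply EJR: a group that agrees on $p$, and whose last ballot in the ordering is $A_j$, has at most $n_{p,j}$ members. Conversely, if $x(A_1)\le\dots\le x(A_\rho)$, then EJR for the group counted by $n_{p,j}$ implies (4). Kannan's algorithm maximizes welfare over nonnegative integer vectors with sum $\ell$ satisfying (4), in time $O^*(m^{O(m)})$.

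The at most $4^m$ hyperplanes $x(A)=x(A')$, for distinct ballots $A,A'$, divide $\mathbb R^m$ into at most $(4^m+1)^m$ open regions. Each region determines an ordering of the ballots. Every $x$ lies in the closure of some region, and is weakly sorted by that region's ordering. So it suffices to try these orderings.

They can be listed in time $2^{O(m^2)}$ by inserting the hyperplanes one at a time and testing regions by linear programming. ∎

### C.2 Proof of Theorem 4.2

**An arithmetic form of Clique.** Let $G$ have vertex set $[\nu]$. Put
$$\Gamma_0=k+\binom k2,\qquad\Gamma=k\nu+\binom k2|E(G)|,\qquad\Delta=2\Gamma,$$
and define $\omega(v)=3\Delta(v+3\nu v^2)$ and $R=\omega(\nu)$. The sum $\omega(u)+\omega(v)$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$.

A *test* is a pair $(I,t)$ of one of two forms:

- $(\{i\},\omega(v))$, for $i\in[k]$ and a vertex $v$;
- $(\{i,j\},\omega(u)+\omega(v))$, for distinct $i,j\in[k]$ and an edge $uv$.

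There are $\Gamma$ tests. A vector $x\in\{0,\dots,R\}^k$ *passes* $(I,t)$ if $|x(I)-t|<\Delta$, where $x(I)=\sum_{i\in I}x_i$. The targets $t$ for a fixed $I$ are distinct multiples of $3\Delta$, so $x$ passes at most one test for each $I$.

If $v_1,\dots,v_k$ form a clique, then $x_i=\omega(v_i)$ passes $\Gamma_0$ tests. Conversely, suppose $x$ passes $\Gamma_0$ tests. Then each $x_i$ differs by less than $\Delta$ from some $\omega(v_i)$. For $i\ne j$, the sum $\omega(v_i)+\omega(v_j)$ differs by less than $3\Delta$ from $\omega(u)+\omega(v)$ for some edge $uv$. The two sums are therefore equal, and $v_iv_j$ is an edge.

So $G$ has a $k$-clique exactly when some $x$ passes $\Gamma_0$ tests.

**The election.** The candidates are $z$, $a$, a pair $p_i,\bar p_i$ for each $i\in[k]$, and $c_0,\dots,c_J$, where $J=\lfloor\log(2R+\Delta)\rfloor$. Thus $m=2k+O(\log\nu)$. To *approve the number* $y$ means to approve those $c_j$ for which $2^j$ occurs in the binary expansion of $y$. The voters are as follows.

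- *Fixers.* For each $j$, there are $2^j$ voters approving only $c_j$. For each $i$, there are $R$ voters approving exactly $p_i$ and $\bar p_i$.
- *Testers.* Each test $(I,t)$ has two voters. The first approves $a$, all $p_i$ with $i\in I$, and the number $2R+\Delta-t$. The second approves $a$, all $\bar p_i$ with $i\in I$, and the number $2R+\Delta+t-|I|R$. Both numbers lie in $[\Delta,2R+\Delta]$.
- *Markers.* There are $2R-\Gamma+\Gamma_0$ voters approving $a$ and the number $2R$.
- *Anchors.* Let $W$ be the number of voters defined so far. A further $W$ voters approve only $a$.
- *The majority.* Put $\Lambda=W+kR+\sum_{j=0}^J2^j\le2W$. A set $Z$ of $2W(\Lambda+1)+1$ voters approves only $z$.

Set $\ell=n=2W+|Z|$ and $B=|Z|(\ell-\Lambda)$. All these numbers are polynomial in $\nu$. Since $\ell=n$, an agreeing group $S$ has demand $|S|$.

Every candidate other than $z$ has at most $2W$ supporters. By the choice of $|Z|$, an outcome therefore reaches $B$ exactly when at most $\Lambda$ rounds select a candidate other than $z$.

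For $x\in\{0,\dots,R\}^k$, let $\mathbf o(x)$ select $a$ in $W$ rounds, $c_j$ in $2^j$ rounds, $p_i$ in $x_i$ rounds, $\bar p_i$ in $R-x_i$ rounds, and $z$ in the other $\ell-\Lambda$ rounds. Under $\mathbf o(x)$, anchors have satisfaction $W$ and markers have satisfaction $W+2R$. The two testers of $(I,t)$ have satisfactions
$$W+2R+\Delta\pm(x(I)-t).\tag{5}$$

Let $S^*$ be the set of supporters of $a$ with satisfaction at most $W+2R$. It consists of the anchors, the markers, and one tester from each failed test. If $x$ passes $s$ tests, then
$$|S^*|=W+2R+\Gamma_0-s.\tag{6}$$

**From an outcome to a clique.** Suppose an outcome provides EJR and reaches $B$. The anchors and fixers force at least $W$ rounds for $a$, at least $2^j$ for each $c_j$, and at least $R$ for each pair $p_i,\bar p_i$. These bounds sum to $\Lambda$, so all are tight. The outcome thus equals some $\mathbf o(x)$, up to the order of rounds.

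EJR for $S^*$ gives $|S^*|\le W+2R$. By (6), $x$ passes $\Gamma_0$ tests, so $G$ has a $k$-clique.

**From a clique to an outcome.** Put $x_i=\omega(v_i)$ for a clique $v_1,\dots,v_k$. The outcome $\mathbf o(x)$ reaches $B$. We check EJR.

Subsets of $Z$ are satisfied because $\ell-\Lambda\ge|Z|$. Agreeing groups of fixers are satisfied by construction. Any other group that agrees on a candidate other than $a$ has at most $W$ members, and it contains a tester or marker, whose satisfaction is at least $W$.

Now let $S$ agree on $a$, and let $W+y$ be the largest satisfaction in $S$. There are $\Delta$ testers, and by (5) each has satisfaction at least $W+\Delta$.

- If $y=0$, then $S$ contains only anchors, so $|S|\le W$.
- If $0<y<2R$, then $S$ contains a tester and no marker, so $|S|\le W+\Delta\le W+y$.
- If $y=2R$, then $S\subseteq S^*$, and (6) gives $|S|\le W+2R$.
- If $y>2R$, then $y-2R$ is a positive multiple of $\Delta$ by (5). There are at most $2R$ markers, so $|S|\le W+2R+\Delta\le W+y$.

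Hence $\mathbf o(x)$ provides EJR.

**The lower bounds.** An $O^*(2^{O(m)})$-time algorithm would solve $k$-Clique in time $2^{O(k)}\nu^{O(1)}$. This proves the first claim.

For the second, split the $M$ clauses of a 3-CNF formula into $k=\lceil\sqrt M\rceil$ groups of at most $k$ clauses. Create a vertex for each group and each assignment to its variables that satisfies it. Join consistent assignments from different groups. This graph has $\nu\le k8^k$ vertices, and it has a $k$-clique exactly when the formula is satisfiable.

Our reduction then takes time $2^{O(\sqrt M)}$ and produces $m=O(\sqrt M)$ candidates. An $O^*(2^{m^{2-\varepsilon}})$-time algorithm would solve 3-SAT in time $2^{O(M^{1-\varepsilon/2})}$, contradicting SH. ∎
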